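# Private Sample-Based Explanations: Easy to Publish, but Hard to Make Checkable at Small Tolerance under Subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based explanations offer logical guarantees without opening a machine learning model, and one of their motivations is to protect sensitive information. However, the sample itself is often sensitive. This paper studies differentially private summaries from which such explanations can be computed, when an explanation may be contradicted by a fraction $\alpha$ of the rows.

With $m$ Boolean features and constant $\alpha<1/2$, publishing one explanation for every instance takes $\tilde\Theta(\sqrt m)$ rows and can be done in polynomial time. The main result shows that letting users check an explanation of their own choice is much harder. Assume that Learning with Errors (LWE) in dimension $d$ is $2^{d^\gamma}$-hard for some $\gamma>1/2$. Then, for a tolerance $\alpha=m^{-o(1)}$, no private summary that is built and queried in polynomial time supports such checks, for any polynomial number of rows $n\ge1/\alpha$. This holds for a single instance and for sets of at most $\log m$ features, where $m^{1/2+o(1)}$ rows suffice given exponential time. The same lower bound follows for the private release of marginal tables with error $m^{-o(1)}$, whatever the output format.

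## 1 Introduction

Logic-based explainable AI (XAI) justifies a prediction by a set of features that provably suffices for it. Computing such a set normally requires the internals of the model. Sample-based XAI removes this requirement by asking for sufficiency only on a dataset of observed predictions [Cooper and Amgoud, 2023].

Marques-Silva *et al.* [2025] showed that this approach is efficient. Given $n$ rows, $m$ features and any order of the features, their deletion algorithm finds a subset-minimal explanation in time $\mathcal O(mn)$. They motivate the approach partly by confidentiality, since a model's internals may expose sensitive data. Yet their algorithm reads a sample that may consist of training records, and its answers can depend on a single record. This raises the question of whether sample-based XAI can be efficient, rigorous and private at once.

This paper studies the question for published explainers. The data owner releases a differentially private summary in any format, and users compute answers from it. Rigor is relaxed by a tolerance $\alpha$ on the fraction of rows that contradict an explanation. The outcome depends on who selects the explanation.

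First, suppose that the explainer selects it. We give a polynomial-time private algorithm that explains all instances from $\tilde{\mathcal O}(\sqrt m/\alpha^2)$ rows, and we show that $\Omega(\sqrt m)$ rows are necessary when $\alpha<1/2$.

Second, suppose that the user may ask whether a given set of features suffices, restrict the features that an explanation uses, or pick the order for the deletion algorithm. Without privacy, each task takes linear time. Our main result (Theorem 1 and Corollary 1) shows that, with privacy and a tolerance $m^{-o(1)}$, none of them is possible with polynomial time and polynomially many rows. It assumes that LWE is $2^{d^\gamma}$-hard for some $\gamma>1/2$.

The theorem also bears on a long-standing question in differential privacy: can marginal tables of growing order be released efficiently from polynomially many rows [Thaler *et al.*, 2012; Vadhan, 2017]? To our knowledge, earlier computational lower bounds either require the output to be synthetic data, or concern queries that execute a cryptographic algorithm. We obtain a negative answer for ordinary marginals and arbitrary output formats, under the assumption above and for error $m^{-o(1)}$. Constant error remains open.

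Section 2 fixes notation, and Section 3 defines private explainers. Section 4 presents the algorithms and the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

**Classification problems.** The features are $\mathcal F=\{1,\dots,m\}$, with $m\geq2$, and a classifier is a function $\kappa:\{0,1\}^m\to\{0,1\}$. A *dataset* $D$ is a sequence of $n$ rows $(\mathbf x^u,c^u)$, for $0\le u<n$, each a point with a label. Rows may repeat. An *instance* is a pair $(\mathbf v,c)$ such that no row equals $(\mathbf v,1-c)$. We write $\log$ for the binary logarithm. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $m$, $1/\alpha$ and $1/\delta$.

**Sample-based explanations.** Given $D$ and an instance, define for $\mathcal X\subseteq\mathcal F$

$$\mathsf{err}(\mathcal X)=\tfrac1n\,\bigl|\{u: c^u\ne c\text{ and }x^u_i=v_i\text{ for all }i\in\mathcal X\}\bigr| .$$

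The rows counted are the *counterexamples* to $\mathcal X$. Enlarging $\mathcal X$ cannot increase $\mathsf{err}$, and $\mathsf{err}(\mathcal F)=0$. A set with $\mathsf{err}(\mathcal X)=0$ is a sample-based weak abductive explanation (sbWAXp). A subset-minimal one is an sbAXp.

**Differential privacy.** A randomized algorithm $\mathsf{Pub}$ is *$(\varepsilon,\delta)$-private* if

$$\Pr[\mathsf{Pub}(D)\in E]\le e^\varepsilon\Pr[\mathsf{Pub}(D')\in E]+\delta$$

for all events $E$ and all $D,D'$ that differ in one row. A *counting query* asks for the fraction of rows that satisfy a predicate. It is a *marginal of order $k$* if the predicate is a conjunction of at most $k$ literals.

We use two known results, both for $\varepsilon\le1$ and $0<\delta\le1/2$.

- **(F1)** Any $Q\geq2$ adaptively chosen counting queries can be answered $(\varepsilon,\delta)$-privately by adding independent noise. With probability $2/3$, all errors are $\mathcal O(\sqrt{Q\log(1/\delta)}\,\log Q/(\varepsilon n))$ [Dwork and Roth, 2014].
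- **(F2)** For any $Q$ fixed counting queries, an $(\varepsilon,\delta)$-private algorithm can output a synthetic dataset of $\mathcal O(\alpha^{-2}\log Q)$ rows that, with probability $2/3$, preserves all answers within $\alpha$. It needs $\tilde{\mathcal O}(\sqrt m\log Q/(\alpha^2\varepsilon))$ rows and time $\mathrm{poly}(2^m,n,Q)$ [Hardt and Rothblum, 2010; Vadhan, 2017].

**Learning with Errors.** For a dimension $d$, let $q$ be the least prime above $d^3$, and let $\beta=d^{-2}$. Write $\mathbb T=\mathbb R/\mathbb Z$. An *LWE sample* for a secret $A\in\mathbb Z_q^d$ is a pair

$$(s,\ \langle A,s\rangle/q+e)\in\mathbb Z_q^d\times\mathbb T,$$

where $s$ is uniform and $e$ is a centered Gaussian of variance $\beta^2$.

**Assumption LWE($\gamma$), for $0<\gamma<1$.** *For all large $d$, no circuit of size $2^{d^\gamma}$ distinguishes independent LWE samples for a uniform secret from independent uniform pairs with advantage $2^{-d^\gamma}$.*

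These parameters lie in the range covered by Regev's [2009] reduction from worst-case lattice problems. The best known attacks on them take time $2^{\Omega(d)}$.

We treat real numbers as exact. Keeping $d^2$ bits of each changes the distributions in Section 4.2 by $m^{-\omega(1)}$, because the numbers there are finally only compared with the endpoints of an interval, and have density $\mathcal O(d^2)$.

## 3 Private Sample-Based Explanations

Exact answers can reveal individual rows.

**Example 1.** *Take 60 rows $(0,0,1)$, 39 rows $(0,1,0)$ and one row $(1,0,0)$, all labeled 0, and the instance $((1,1,1),1)$. The sbAXps are the three pairs of features, and $\mathsf{err}(\{1\})=0.01$. If the last row becomes $(0,0,1)$, then $\{1\}$ is an sbAXp. Thus the question of whether feature 1 suffices is decided by one record.*

**Definitions.** A set $\mathcal X$ is an *$\alpha$-sbAXp* if $\mathsf{err}(\mathcal X)\le\alpha$ and no proper subset of $\mathcal X$ is an sbWAXp. Every sbAXp is an $\alpha$-sbAXp, and the notions coincide for $\alpha=0$.

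A *published explainer* is a pair of randomized algorithms. The first computes a summary $\sigma=\mathsf{Pub}(D)$. The second, $\mathsf{Ans}$, receives $\sigma$ and one question, and keeps no state between questions. The explainer is private if $\mathsf{Pub}$ is private. We consider two tasks.

- An *$\alpha$-finder* receives an instance and returns an $\alpha$-sbAXp.
- A *$(k,\alpha)$-checker* receives an instance and a set $\mathcal U$ of at most $k$ features. It must answer *yes* if $\mathsf{err}(\mathcal U)=0$, and *no* if $\mathsf{err}(\mathcal U)>\alpha$. Otherwise, either answer is correct.

For each dataset and each question, the answer must be correct with probability at least $2/3$ over the coins of both algorithms.

**Membership tests.** Both lower bounds use the following standard consequence of privacy. Let $D^{-u}$ be $D$ with row $u$ replaced by $(\mathbf 0,0)$.

**Lemma 1.** *Let $\mathsf{Pub}$ be $(\varepsilon,\delta)$-private, and let a random variable $K$ determine $D$. Suppose that $|T(K,\sigma)|\le B(K)$ for all $\sigma$, where $\mathbb E\,B\le1$. If $\mathbb E\,T(K,\mathsf{Pub}(D^{-u}))^2\le\eta^2$, then*

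$$\mathbb E\,T(K,\mathsf{Pub}(D))\le e^\varepsilon\eta+\delta .$$

*Proof.* Fix $K$, and integrate the privacy inequality for the events $\{|T|>t\}$ over $0\le t\le B(K)$. This gives

$$\mathbb E\,|T(K,\mathsf{Pub}(D))|\le e^\varepsilon\,\mathbb E\,|T(K,\mathsf{Pub}(D^{-u}))|+\delta B(K).$$

Now average over $K$ and apply Cauchy–Schwarz. □

## 4 Algorithms & Complexity Results

### 4.1 Algorithms

Throughout this subsection, $\varepsilon\le1$ and $0<\delta\le1/2$.

**Finding one explanation for every instance.** A small decision tree covers all instances, and the rule at each leaf can be shortened with few counting queries.

**Proposition 1.** *There is a polynomial-time $(\varepsilon,\delta)$-private $\alpha$-finder that needs only $\tilde{\mathcal O}(\sqrt m/(\alpha^2\varepsilon))$ rows.*

*Proof.* Treat each class $c$ separately. For a set $X$ of literals, let $f(X)$ be the fraction of rows that satisfy $X$ and have label $1-c$. The algorithm sees the data only through estimates $\tilde f(X)$, each computed once and stored. Assume for now that all estimates are within $\alpha/20$.

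Grow a tree that tests the features in the order $1,\dots,m$. Expand a node $X$ of depth less than $m$ if $\tilde f(X)>\alpha/2$. Nodes of equal depth cover disjoint sets of rows, so fewer than $3/\alpha$ of them are expanded. The tree therefore has $\mathcal O(m/\alpha)$ nodes. Every instance of class $c$ reaches a leaf with $\tilde f\le\alpha/2$, because $\mathsf{err}(\mathcal F)=0$.

At each such leaf $X$, set $P=\emptyset$ and repeat the following steps. They maintain $P\subseteq X$ and $\tilde f(X)\le\alpha/2$.

1. If $\tilde f(X)>\alpha/8$, return $X$.
2. If $\tilde f(P)\le\alpha/2$, return $P$.
3. Take a chain from $X$ down to $P$ that deletes one literal at a time. By binary search, find consecutive sets $Y$ and $Y\setminus\{i\}$ with $\tilde f(Y)\le\alpha/2<\tilde f(Y\setminus\{i\})$. Set $X\leftarrow Y$ and $P\leftarrow P\cup\{i\}$.

Every returned set has $f\le\alpha$. In step 1 it also has $f>0$, and so do all its subsets. In step 2, each $P\setminus\{i\}$ is contained in the set $Y\setminus\{i\}$ found when $i$ entered $P$, so $f(P\setminus\{i\})>0$. Hence the returned set is an $\alpha$-sbAXp for every instance of class $c$ that reaches the leaf. The summary is the tree with these sets at its leaves.

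It remains to count estimates. Suppose that step 3 adds $i$ and the next step 1 does not return. Then more than $\alpha n/4$ rows violate $i$ and satisfy the rest of $Y$. Literals added later belong to $Y\setminus\{i\}$, so these groups of rows are disjoint. There are thus $\mathcal O(1/\alpha)$ iterations per leaf, and $Q=\mathcal O(m\log m/\alpha^2)$ estimates in total.

Abort if this budget is exceeded. Then (F1) gives privacy on all datasets, and it gives the assumed accuracy with probability $2/3$ for the stated number of rows. □

**Checking without a time limit.** For small sets, checking needs hardly more data than finding.

**Proposition 2.** *There is an $(\varepsilon,\delta)$-private $(k,\alpha)$-checker that needs only $\tilde{\mathcal O}(k\sqrt m/(\alpha^2\varepsilon))$ rows. It builds its summary in exponential time and answers in polynomial time.*

*Proof.* All the values $\mathsf{err}(\mathcal U)$ with $|\mathcal U|\le k$ are given by at most $2(2m+1)^k$ counting queries. Apply (F2) with error $\alpha/3$. Answer *yes* if the value on the synthetic dataset is at most $\alpha/2$. □

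### 4.2 Complexity Results

**Rows needed for finding.** The dependence on $m$ in Proposition 1 is optimal up to logarithmic factors. The proof adapts the fingerprinting argument of Tardos [2008] and Bun *et al.* [2018].

**Proposition 3.** *Let $n$ be even and $\alpha<1/2$. Every $(\varepsilon,1/(10n))$-private $\alpha$-finder has $n\ge e^{-\varepsilon}\sqrt{m-1}/10$.*

*Proof.* Label all rows 0, and make half of them all-zero. In each remaining row $u$, set $x^u_m=1$. For $i<m$, draw the bits $x^u_i$ independently with mean $p_i=\sin^2\phi_i$, where the $\phi_i$ are independent and uniform in $[0,\pi/2]$.

Consider the instance of class 1 whose only nonzero feature is $i<m$. Let $a_i(\sigma)$ be the probability that the answer for it differs from $\{i\}$. Let $G_i(p)$ be the expectation of $a_i(\mathsf{Pub}(D))$ given $p_i=p$.

The all-zero rows force $i$ into every $\alpha$-sbAXp. If $p_i=0$, then $\{i\}$ is an sbWAXp, so it is the only $\alpha$-sbAXp. If $p_i=1$, then $\mathsf{err}(\{i\})=1/2$. Hence $G_i(1)-G_i(0)\ge1/3$.

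For each random row $u$, put $Z_{u,i}=(x^u_i-p_i)/\sqrt{p_i(1-p_i)}$. Differentiating the probability of column $i$ gives

$$\frac{d}{d\phi}G_i(\sin^2\phi)=2\sum_u\mathbb E[a_iZ_{u,i}\mid\phi_i=\phi].$$

Integrating yields $\sum_u\mathbb E[a_iZ_{u,i}]\ge1/(3\pi)$.

Let $T_u$ be the average of $a_iZ_{u,i}$ over $i<m$. Its absolute value is at most the average of the $|Z_{u,i}|$, whose expectation is at most 1. Given the $p_i$ and the other rows, the $Z_{u,i}$ are orthonormal. Thus $\mathbb E\,T_u^2\le1/(m-1)$ on $D^{-u}$. By Lemma 1,

$$\frac1{3\pi}\le\frac n2\left(\frac{e^\varepsilon}{\sqrt{m-1}}+\frac1{10n}\right),$$

which implies the claim. □

**Hardness of checking.** We now state the main result.

**Theorem 1.** *Let $0<\theta<1$, and assume LWE($\gamma$) for some $\gamma>1/(1+\theta)$. Put*

$$k=(\log m)^\theta,\qquad \alpha=2^{-(\log m)^\theta}.$$

*For every integer $C\geq1$, all sufficiently large $m$, and every $n$ with $1/\alpha\le n\le m^C$, there is no $(C\ln m,\,1/(10n))$-private $(k,\alpha)$-checker whose two algorithms run in time $m^C$.*

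*This holds even if all rows are labeled by the public classifier $\kappa(\mathbf x)=x_m$ and the only instance is $((1,\dots,1),1)$.*

Every $\gamma>1/2$ allows some $\theta<1$. For these values of $k$ and $\alpha$, Proposition 2 needs only $m^{1/2+o(1)}$ rows, already with $\varepsilon=1$.

The next example shows how a plain conjunction can test a hidden relation.

**Example 2.** *Let three features record whether hidden numbers $y_1,y_2,y_3\in\mathbb T$ lie in $(1/12,1/4)$. If their sum is close to 0, the features cannot all equal 1. If the numbers are uniform subject to a sum close to $1/2$, all three features equal 1 with constant probability.*

The dataset will hide a very large number of such relations. Each relation gives a question that targets one row $\tau$. Rows before $\tau$ may be counterexamples, rows after $\tau$ are not, and a secret sign decides the status of $\tau$ itself.

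Under LWE, an efficient checker learns nothing beyond the status of each row. Since it distinguishes no counterexamples from many, its answers must correlate with the secret signs of some row. Without that row the correlation is tiny, which contradicts privacy.

**Parameters.** Suppose that a checker as in Theorem 1 exists. Let $\lambda=\log m$, and fix $\nu$ with $1/\gamma-1<\nu<\theta$. Set

$$d=\lceil\lambda^{1+\nu}\rceil,\quad w=\lceil\sqrt m\rceil,\quad j=2C,\quad j'=8C+4,\quad J=j+j',$$

$$h=J+\lceil d\log q/\log w\rceil .$$

Then $2^{d^\gamma}=m^{\omega(1)}$ and $h=\mathcal O(\lambda^\nu\log\lambda)=o(d)$. Since $n\le w^j$, each row index $u$ has base-$w$ digits $u_1,\dots,u_j$, most significant first.

A *pattern* is an element of $\{<,=,>\}^j\times\{-1,+1\}^{j'}$. It is *blocking* in two cases:

- its first comparison other than $=$ is $>$;
- all its comparisons are $=$, and its signs have product $-1$.

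Let $L$ be the number of blocking patterns, which depends only on $C$.

We use one feature for each triple $(i,a,\ell)$, consisting of a *block* $1\le i\le h$, a *column* $a\in\mathbb Z_w$ and a *lane* $1\le\ell\le L$. For large $m$, we have $hwL<m$ and $hL\le k$. All remaining features, including feature $m$, are 0 in every row. Hence all labels are 0.

**The dataset.** The random variable $K$ consists of the following independent choices, all uniform except the last:

- a secret $A_{i,a}\in\mathbb Z_q^d$ for each block and column;
- an offset $o_i\in\mathbb Z_w$ for each $i\le j$;
- a sign $\zeta_{u,i,a}\in\{-1,+1\}$ for each row $u$, block $j<i\le J$ and column $a$;
- a bijection $\pi_u$ from lanes to blocking patterns for each row;
- a bit $r_{u,\ell,i}$ for each row, lane and block $i\le J$;
- a vector $s_{u,\ell}\in\mathbb Z_q^d$ for each row and lane;
- a centered Gaussian $e_{u,\ell,i,a}$ of variance $h\beta^2$ for each row and triple.

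For $i\le j$, let $\mathrm{sym}_u(i,a)$ be the result of comparing $u_i$ with $(a+o_i)\bmod w$. For $j<i\le J$, let $\mathrm{sym}_u(i,a)=\zeta_{u,i,a}$. Define

$$b_{u,\ell,i,a}=\begin{cases}r_{u,\ell,i}&\text{if }i\le J\text{ and }\mathrm{sym}_u(i,a)\ne\pi_u(\ell)_i,\\0&\text{otherwise,}\end{cases}$$

$$y_{u,\ell,i,a}=\langle A_{i,a},s_{u,\ell}\rangle/q+e_{u,\ell,i,a}+b_{u,\ell,i,a}/2\ \in\mathbb T. \tag{1}$$

Feature $(i,a,\ell)$ of row $u$ equals 1 exactly when

$$y_{u,\ell,i,a}\in I=\left(\tfrac1{4h},\tfrac3{4h}\right).$$

**The questions.** A *selection* $S=(a_1,\dots,a_h)\in\mathbb Z_w^h$ picks one column in each block. Its question $\mathcal U_S$ consists of the $hL$ features $(i,a_i,\ell)$. A row is a counterexample exactly when all these features equal 1. Write $\mathsf{no}(\sigma,S)$ for the probability that $\mathsf{Ans}$ answers *no* to $\mathcal U_S$ on summary $\sigma$.

The pattern of row $u$ under $S$ is $(\mathrm{sym}_u(i,a_i))_{i\le J}$. The row is *blocked* if this pattern is blocking, and *open* otherwise. Its *parity vector* $z_u\in\{0,1\}^L$ is given by

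$$z_{u,\ell}=\sum_{i=1}^h b_{u,\ell,i,a_i}\bmod 2 .$$

**Lemma 2.** *Fix $S$, the offsets and the signs. The parity vectors are independent. For an open row, $z_u$ is uniform. For a blocked row, $z_u$ is distributed as a uniform vector with one uniformly chosen coordinate reset to 0.*

*Proof.* Condition on $\pi_u$. If $\pi_u(\ell)$ equals the row's pattern, then $z_{u,\ell}=0$. Otherwise, $z_{u,\ell}$ is a nonempty sum of fair bits that occur in no other lane or row. An open row matches no lane. A blocked row matches exactly one, and that lane is uniform over the choice of $\pi_u$. □

We call these two distributions the *open law* and the *blocked law*.

Say that $S$ *targets* row $\tau$ if $a_i+o_i\equiv\tau_i\pmod w$ for all $i\le j$. In that case, rows $u<\tau$ are open and rows $u>\tau$ are blocked. Row $\tau$ is open exactly when

$$\chi_\tau(S)=\prod_{j<i\le J}\zeta_{\tau,i,a_i}$$

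equals $+1$.

**Ideal datasets.** For $0\le t\le n$, define a random dataset $\mathsf{Ideal}(S,t)$ as follows. Draw $z_u$ from the open law for $u<t$, and from the blocked law for $u\ge t$. Then, independently for each row $u$ and lane $\ell$, draw a centered Gaussian $\xi$ of variance $h^2\beta^2$. Choose the numbers $y_{u,\ell,i,a}\in\mathbb T$ uniformly, subject only to

$$\sum_{i=1}^h y_{u,\ell,i,a_i}=z_{u,\ell}/2+\xi . \tag{2}$$

Obtain the features from the interval $I$ as before.

Let $g_t$ be the probability of the answer *no* to $\mathcal U_S$ when $S$ is uniform and the dataset is $\mathsf{Ideal}(S,t)$.

**Lemma 3.** $g_n-g_0\ge1/3-o(1)$.

*Proof.* In a counterexample, the left side of (2) lies in $(1/4,3/4)$ in every lane. When $t=0$, every row has a lane with $z_{u,\ell}=0$, so it can be a counterexample only if $|\xi|>1/4$ in that lane. Since $h\beta\le1/d$, this has probability at most $2e^{-d^2/32}=m^{-\omega(1)}$. Thus $\mathsf{err}(\mathcal U_S)=0$ with probability $1-o(1)$, and $g_0\le1/3+o(1)$.

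Now let $t=n$, and fix a row and a lane. Consider three independent events.

- $z_{u,\ell}=1$. This has probability $1/2$.
- $|\xi|\le1/(8h)$. By Chebyshev's inequality and $h=o(d)$, this has probability at least $1/2$.
- The first $h-1$ summands in (2) are each within $1/(8h^2)$ of $1/(2h)$. This has probability $(4h^2)^{-(h-1)}$.

When all three occur, the last summand is at distance less than $1/(4h)$ from $1/(2h)$, so all $h$ summands lie in $I$. This happens with probability at least $(2h)^{-2h}$.

Lanes and rows are independent. Hence each row is independently a counterexample with probability at least

$$\rho=(2h)^{-2hL}=2^{-\mathcal O(\lambda^\nu\log^2\lambda)} .$$

As $\nu<\theta$ and $n\ge1/\alpha$, both $\rho/\alpha$ and $n\rho$ tend to infinity. By the Chernoff bound, $\mathsf{err}(\mathcal U_S)\ge\rho/2>\alpha$ with probability $1-o(1)$. Therefore $g_n\ge2/3-o(1)$. □

**The membership test.** Call $S$ *valid* if $\sum_iA_{i,a_i}=0$ in $\mathbb Z_q^d$. For a row $\tau$ and $\mathbf a\in\mathbb Z_w^{j'}$, let $V(\tau,\mathbf a)$ be the set of valid selections that target $\tau$ and have $(a_{j+1},\dots,a_J)=\mathbf a$.

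Each selection is valid with probability $q^{-d}$. These events are pairwise independent, because each of two distinct selections uses a secret that the other does not. Put $\mu=w^{h-J}q^{-d}$, which is at least 1 by the choice of $h$. Then

$$\mathbb E\,\frac{|V(\tau,\mathbf a)|}{\mu}=1,\qquad \mathbb E\left(\frac{|V(\tau,\mathbf a)|}{\mu}\right)^2\le1+\frac1\mu\le2 . \tag{3}$$

The sign $\chi_\tau(S)$ depends on $S$ only through $\mathbf a$, so we also write $\chi_\tau(\mathbf a)$. Define

$$H(\mathbf a)=\frac1\mu\sum_{S\in V(\tau,\mathbf a)}\mathsf{no}(\sigma,S),\qquad T_\tau(K,\sigma)=w^{-j'}\sum_{\mathbf a}\chi_\tau(\mathbf a)H(\mathbf a).$$

Whatever $\sigma$ is, $|T_\tau|$ is at most the average of $|V(\tau,\mathbf a)|/\mu$ over $\mathbf a$. By (3), this bound has expectation 1, as Lemma 1 requires.

**Lemma 4.** $\mathbb E\,T_\tau(K,\mathsf{Pub}(D^{-\tau}))^2\le2w^{-j'}$.

*Proof.* The signs $\zeta_{\tau,i,a}$ are used only in row $\tau$. They are therefore independent of the secrets, the offsets and $\mathsf{Pub}(D^{-\tau})$ taken together, which determine $H$. The variables $\chi_\tau(\mathbf a)$ are products of distinct sets of independent signs, so they are orthonormal. The second moment thus equals $w^{-2j'}\sum_{\mathbf a}\mathbb E\,H(\mathbf a)^2$. Now apply (3). □

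The next lemma is the only place where efficiency and LWE are used.

**Lemma 5.** *Uniformly in $\tau$,*

$$\mathbb E\,T_\tau(K,\mathsf{Pub}(D))=\tfrac12(g_{\tau+1}-g_\tau)\pm m^{-\omega(1)} .$$

*Proof.* We reduce to a single question, simulate its dataset from LWE samples, and then replace the samples by uniform values.

*Planting one selection.* Draw all of $K$ except the secrets. Let $S$ be uniform among the selections that target $\tau$. Then draw the secrets uniformly, conditioned on $S$ being valid. There are $w^{h-j}$ selections that target $\tau$, each valid with probability exactly $q^{-d}$, and $w^{-j'}/\mu=q^d/w^{h-j}$. Hence

$$\mathbb E\,T_\tau(K,\mathsf{Pub}(D))=\mathbb E_{\text{planted}}\bigl[\chi_\tau(S)\,\mathsf{no}(\mathsf{Pub}(D),S)\bigr]. \tag{4}$$

In the planted experiment, the $hw-1$ secrets other than $A_{h,a_h}$ are independent and uniform, and $A_{h,a_h}=-\sum_{i<h}A_{i,a_i}$.

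*Simulation.* Suppose that we receive values $t_{u,\ell,i,a}\in\mathbb T$ for these $hw-1$ columns, generated in one of two ways:

- in the *real* case, they equal $\langle A_{i,a},s_{u,\ell}\rangle/q$ plus independent centered Gaussians of variance $\beta^2$;
- in the *uniform* case, they are independent and uniform.

Circuits of size $\mathrm{poly}(m)$ distinguish the cases with advantage at most $hw\,2^{-d^\gamma}=m^{-\omega(1)}$. To see this, replace the values of one secret at a time. The $nL$ challenge samples for that secret supply the vectors $s_{u,\ell}$, from which the values for all other secrets can be generated.

Let $M$ be the $h\times(h-1)$ integer matrix with

$$M(t_1,\dots,t_{h-1})=\Bigl(t_1,\dots,t_{h-1},-\sum_{i<h}t_i\Bigr).$$

The largest eigenvalue of $M^{\mathsf T}M=\mathrm{Id}+\mathbf 1\mathbf 1^{\mathsf T}$ is $h$. Therefore

$$\Gamma=\beta^2\,(h\,\mathrm{Id}-MM^{\mathsf T})$$

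is positive semidefinite.

The simulator draws the offsets, signs, bijections, bits $r$ and selection $S$ itself, so it knows every bit $b$. For each row and lane it proceeds independently as follows, with the indices $u,\ell$ omitted.

- For an unselected column, $y_{i,a}$ is $t_{i,a}+b_{i,a}/2$ plus a fresh centered Gaussian of variance $(h-1)\beta^2$.
- For the selected columns, it draws a centered Gaussian vector $\mathbf e$ of covariance $\Gamma$, and sets
$$(y_{i,a_i})_{i\le h}=M\,(t_{i,a_i})_{i<h}+\mathbf e+\tfrac12(b_{i,a_i})_{i\le h}. \tag{5}$$

It then forms the dataset, runs $\mathsf{Pub}$, and asks $\mathcal U_S$. It outputs $\chi_\tau(S)$ if the answer is *no*, and a random sign otherwise. Its running time is polynomial in $m$.

*The real case.* The noiseless part of $M(t_{i,a_i})_{i<h}$ is $(\langle A_{i,a_i},s\rangle/q)_{i\le h}$, including the last coordinate. The total noise in (5) is Gaussian with covariance

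$$\beta^2MM^{\mathsf T}+\Gamma=h\beta^2\,\mathrm{Id}.$$

Thus all values have the joint distribution (1) of the planted experiment. The expected output is (4).

*The uniform case.* The unselected values are independent and uniform, whatever the bits $b$ are. The vector $M(t_{i,a_i})_{i<h}$ is uniform on the subgroup of $\mathbb T^h$ with coordinate sum zero. Hence, given $\mathbf e$ and the bits $b$, the vector (5) is uniform subject to having sum

$$z_{u,\ell}/2+\mathbf 1^{\mathsf T}\mathbf e .$$

Since $\mathbf 1^{\mathsf T}M=0$, the last term has variance $h^2\beta^2$. This is exactly (2).

By Lemma 2, given $S$, the offsets and the signs, the dataset is therefore $\mathsf{Ideal}(S,\tau+1)$ if $\chi_\tau(S)=+1$, and $\mathsf{Ideal}(S,\tau)$ otherwise. The uniform offsets make $S$ uniform on $\mathbb Z_w^h$, and $\chi_\tau(S)$ is a fair sign independent of $S$. The expected output is $(g_{\tau+1}-g_\tau)/2$.

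The expected outputs in the two cases differ by $m^{-\omega(1)}$, which proves the lemma. □

*Proof of Theorem 1.* Sum Lemma 5 over $0\le\tau<n$. The sum telescopes, and Lemma 3 gives

$$\sum_\tau\mathbb E\,T_\tau(K,\mathsf{Pub}(D))\ge\tfrac16-o(1).$$

On the other hand, $w^{-j'/2}\le m^{-2C-1}$. Lemmas 1 and 4 bound the same sum by

$$n\left(m^C\sqrt2\,m^{-2C-1}+\frac1{10n}\right)\le\frac{\sqrt2}{m}+\frac1{10}.$$

For large $m$, this is a contradiction. □

**Other questions.** Checking is a weak requirement, so its hardness transfers to other tasks.

**Corollary 1.** *Under the assumption of Theorem 1, and with the same parameters, no published explainer meeting its time and privacy bounds solves any of the following tasks.*

1. *Given an instance and at most $k$ features $\mathcal U$, return an $\alpha$-sbAXp contained in $\mathcal U$, or correctly report that $\mathcal U$ contains no sbAXp.*
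2. *Given an instance and an order of the features, return a possible result of the tolerant deletion algorithm. This algorithm starts from $\mathcal X=\mathcal F$ and visits the features in order. It must delete $i$ if $\mathsf{err}(\mathcal X\setminus\{i\})=0$, and must keep $i$ if $\mathsf{err}(\mathcal X\setminus\{i\})>\alpha$.*
3. *Given a marginal of order $k$, estimate it within $\alpha/3$.*

*Proof.* Each task yields a checker, and the overhead is absorbed by increasing $C$.

For task 1, answer *yes* exactly when a set is returned.

For task 2, place $\mathcal U$ last in the order, and answer *yes* exactly when the result is contained in $\mathcal U$. If $\mathsf{err}(\mathcal U)=0$, all other features must be deleted. If $\mathsf{err}(\mathcal U)>\alpha$, the result cannot lie inside $\mathcal U$, since its error is at most $\alpha$.

For task 3, all labels in the proof of Theorem 1 are 0, so $\mathsf{err}(\mathcal U)$ is a marginal. Compare its estimate with $\alpha/2$. □

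**Summary.** Table 1 collects the bounds.

| Task | Exponential time | Polynomial time |
|---|---|---|
| Find one $\alpha$-sbAXp per instance | $m^{1/2+o(1)}$ | $m^{1/2+o(1)}$ |
| Check a chosen set of at most $k$ features | at most $m^{1/2+o(1)}$ | no polynomial suffices* |
| Estimate marginals of order $k$ within $\alpha/3$ | at most $m^{1/2+o(1)}$ | no polynomial suffices* |

Table 1: Rows needed by a published explainer, for $\varepsilon=1$, $\delta=1/(10n)$, $n\ge1/\alpha$, and $k,\alpha$ as in Theorem 1. Starred entries use the assumption of that theorem.

## 5 Related Work

Sample-based abductive explanations are due to Cooper and Amgoud [2023]. Marques-Silva *et al.* [2025] developed their algorithmics, and Létoffé *et al.* [2026] consider them in work on rigorous feature attribution. Privacy attacks on other kinds of explanations were studied by Shokri *et al.* [2021] and are surveyed by Oksuz *et al.* [2026]. Patel *et al.* [2022] give private algorithms for feature-attribution explanations.

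For marginals of order $k$ and constant error, Thaler *et al.* [2012] use $m^{\mathcal O(\sqrt k)}$ time and rows. Private multiplicative weights uses few rows but exponential time [Hardt and Rothblum, 2010]. Ullman and Vadhan [2011] proved hardness already for order 2, when the output must be synthetic data.

Hardness for arbitrary outputs comes from the connection with traitor tracing found by Dwork *et al.* [2009]. It is known from obfuscation [Kowalczyk *et al.*, 2016], from LWE [Goyal *et al.*, 2018] and from one-way functions [Ullman, 2013; Kowalczyk *et al.*, 2018]. These results allow constant error, and some use weaker assumptions than ours. However, their queries evaluate decryption algorithms. The queries in Theorem 1 are conjunctions of fewer than $\log m$ features, and they need only distinguish a count of zero from a count above $\alpha n$.

Several ingredients of the proof have earlier sources:

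- Moving a threshold across the rows is the tracing method of Boneh *et al.* [2006]. Kowalczyk *et al.* [2018] also split the threshold into digits.
- Lemma 2 is a simple randomized encoding in the style of Feige *et al.* [1994].
- Hiding sparse linear relations in a noisy code of polylogarithmic dimension follows the pseudorandom codes of Christ and Gunn [2024].
- Completing a covariance matrix to a spherical one is a standard lattice technique [Peikert, 2010].

Two further steps make these ingredients work for explanations. The interval features turn a hidden relation into a conjunction with no counterexamples. The orthogonal signs give an unconditional bound for an absent row, so that security is needed for only one question at a time.

## 6 Conclusions & Research Directions

A data owner can efficiently and privately publish one nearly rigorous explanation for every instance. Under LWE($\gamma$) with $\gamma>1/2$, and at tolerance $m^{-o(1)}$, the owner cannot in general publish an efficient private summary that lets users check or steer explanations, even with polynomially more data. The same obstacle applies to marginal tables.

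The lower bound has three limits. It does not cover constant tolerance. It concerns published summaries, and does not cover a server that adapts to earlier questions. Finally, it is a worst-case statement over datasets, so efficient private checking may still be possible under assumptions on how the sample is drawn.

## References

[Boneh *et al.*, 2006] D. Boneh, A. Sahai, and B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. In *EUROCRYPT*, 2006.

[Bun *et al.*, 2018] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM J. Comput.*, 47(5), 2018.

[Christ and Gunn, 2024] M. Christ and S. Gunn. Pseudorandom error-correcting codes. In *CRYPTO*, 2024.

[Cooper and Amgoud, 2023] M. C. Cooper and L. Amgoud. Abductive explanations of classifiers under constraints: Complexity and properties. In *ECAI*, 2023.

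[Dwork and Roth, 2014] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

[Dwork *et al.*, 2009] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. In *STOC*, 2009.

[Feige *et al.*, 1994] U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. In *STOC*, 1994.

[Goyal *et al.*, 2018] R. Goyal, V. Koppula, and B. Waters. Collusion resistant traitor tracing from learning with errors. In *STOC*, 2018.

[Hardt and Rothblum, 2010] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[Kowalczyk *et al.*, 2016] L. Kowalczyk, T. Malkin, J. Ullman, and M. Zhandry. Strong hardness of privacy from weak traitor tracing. In *TCC*, 2016.

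[Kowalczyk *et al.*, 2018] L. Kowalczyk, T. Malkin, J. Ullman, and D. Wichs. Hardness of non-interactive differential privacy from one-way functions. In *CRYPTO*, 2018.

[Létoffé *et al.*, 2026] O. Létoffé, X. Huang, and J. Marques-Silva. Towards rigorous explainability by feature attribution. arXiv:2604.15898, 2026.

[Marques-Silva *et al.*, 2025] J. Marques-Silva, J. A. Lefebre-Lobaina, and M. V. Martinez. Efficient and rigorous model-agnostic explanations. In *IJCAI*, 2025.

[Oksuz *et al.*, 2026] A. C. Oksuz, A. Halimi, and E. Ayday. SoK: Privacy attacks on machine learning via explainable AI. arXiv:2609.10627, 2026.

[Patel *et al.*, 2022] N. Patel, R. Shokri, and Y. Zick. Model explanations with differential privacy. In *FAccT*, 2022.

[Peikert, 2010] C. Peikert. An efficient and parallel Gaussian sampler for lattices. In *CRYPTO*, 2010.

[Regev, 2009] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

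[Shokri *et al.*, 2021] R. Shokri, M. Strobel, and Y. Zick. On the privacy risks of model explanations. In *AIES*, 2021.

[Tardos, 2008] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 55(2), 2008.

[Thaler *et al.*, 2012] J. Thaler, J. Ullman, and S. Vadhan. Faster algorithms for privately releasing marginals. In *ICALP*, 2012.

[Ullman, 2013] J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. In *STOC*, 2013.

[Ullman and Vadhan, 2011] J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.

[Vadhan, 2017] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*. Springer, 2017.
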